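# How Sparse Can the Dual Solution Be? A Sharp Trade-off between Features and Support Vectors in Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized solvers for sparse learning can exploit the premise that an accurate sparse classifier comes with a sparse dual solution. We determine how far this premise holds for $n$ Gaussian examples in $\mathbb R^d$ labeled by a sparse unit vector $u$. For every convex loss and every symmetric convex regularizer, a nontrivial solution with at most $r$ features has at least
$$(1-o(1))\left(\frac{16}{\pi}\,n^2\|u\|_1^2\,\log\frac{d}{\min\{r,(n\|u\|_1)^{2/3}\}}\right)^{1/3}$$
support vectors. This holds even if the labels are noiseless and the loss and regularizer are chosen after seeing the data. For noiseless labels, the soft-margin $\ell_1$-SVM attains the bound, including its constant, along its regularization path. The same lower bound holds for approximate sparsity under the hinge and squared hinge losses, and up to logarithmic factors under the logistic loss.

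## 1 Introduction

A sparse linear classifier is commonly fitted to examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, by solving
$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^n\ell(y_ix_i^\top w)+\psi(w),\tag{1}$$
where $\ell$ is a convex loss and $\psi$ is a convex regularizer that absorbs any constraint on $w$. Let $A\in\mathbb R^{d\times n}$ have columns $a_i=y_ix_i$, and let $\ell_*$ be the conjugate of $\ell$. The convex-concave form of (1) is
$$\max_\lambda\min_w\ \psi(w)-\sum_{i=1}^n\ell_*(-\lambda_i)-w^\top A\lambda .$$
We call $(w,\lambda)$ an *optimal pair* if it satisfies the saddle point conditions
$$-\lambda_i\in\partial\ell(a_i^\top w)\ \text{ for all } i,\qquad A\lambda\in\partial\psi(w).\tag{2}$$
Then $\|w\|_0$ counts the selected features and $\|\lambda\|_0$ counts the support vectors.

Zhang, Yang, Jin and Zhou (2015) solve this problem approximately using $M$ random projections. Their recovery error is of order $\sqrt{\|w\|_0\|\lambda\|_0\log n/M}$. They argue informally that $\lambda$ should be sparse, or nearly so, whenever some sparse model predicts well. This raises a quantitative question:

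> Suppose a sparse model predicts perfectly. Over all choices of loss and regularizer, how small can $\|w\|_0$ and $\|\lambda\|_0$ be at the same time?

If the $s$ relevant features were known, a hard-margin SVM on them would need at most $s$ support vectors. One might expect an unknown support to cost a further factor of $\log d$. We show that for Gaussian data the cost is polynomial in $n$, and we find it to leading order.

For example, let $d=n$ and let each label be the sign of the first feature. The least number of support vectors, over all convex losses and symmetric convex regularizers, is
$$(1+o(1))\left(\frac{16}{3\pi}\,n^2\log n\right)^{1/3}.$$
Restricting the solution to $\log^2 n$ features multiplies this number by $3^{1/3}$.

The reason is that $A\lambda$ has to reveal which features are relevant, since a symmetric regularizer has no preference among them. A convex loss, however, places the support of $\lambda$ on the examples of smallest margin. These examples say the least about which features matter, so many of them are needed.

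## 2 Related Work

Steinwart (2003) and Bartlett and Tewari (2007) study the limiting fraction of support vectors in kernel methods. For the hinge loss this fraction is governed by the label noise, so these results give no lower bound for noiseless labels. Hsu et al. (2021) and Ardeshir et al. (2021) study when *every* example is a support vector of a hard-margin SVM. Jaggi (2013) suggests translating sparsity results for the Lasso into statements about support vectors.

The estimation error of $\ell_1$-regularized classifiers on Gaussian data is analyzed by Kolleck and Vybíral (2015), Genzel and Stollenwerk (2018), and Chinot et al. (2022). The closest work is that of Stojanovic, Donhauser and Yang (2022), who determine the prediction error of the maximum $\ell_1$-margin classifier by Gaussian comparison. Their theorem contains a parameter of order $k_0\log^{1/3}(d/k_0)$, where $k_0=(n\|u\|_1)^{2/3}$, so this scale already appears in the analysis of that estimator. We show that it limits the dual sparsity of every program (1) with a symmetric regularizer. We also find the optimal constant and its dependence on the number of features.

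Bellec (2018) and Celentano and Montanari (2022) prove lower bounds for whole classes of convex penalties, but these concern the error in linear regression. Our proof uses a sorted $\ell_1$-norm with Gaussian weights, an idea from the analysis of SLOPE (Bogdan et al., 2015; Bellec et al., 2018). Our uniform lower bound on $A\lambda$ is related to the quotient property of Gaussian matrices (Wojtaszczyk, 2010).

## 3 Algorithm

The optimal trade-off is attained by the $\ell_1$-SVM of Bradley and Mangasarian (1998). Let $u$ be the unit vector that generates the labels. Given a target number $k$ of support vectors, solve
$$\min_w\ \sum_{i=1}^n(1-a_i^\top w)_++\gamma\|w\|_1,\qquad \gamma=\sqrt{\frac\pi8}\,\frac{k^2}{n\|u\|_1}.\tag{3}$$

The following heuristic explains how small $k$ can be. Suppose $\lambda$ is the indicator of the $k$ examples nearest the true boundary. Their margins sum to about $\sqrt{\pi/8}\,k^2/n$, which balances $\gamma\|u\|_1$. On each irrelevant feature, $A\lambda$ is a centered Gaussian of variance $k$. For at most about $r$ of these features to reach the level $\gamma$, we need $\gamma\ge\sqrt{2k\log(d/r)}$. Equivalently, $k\ge\kappa(r)$, where
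$$\kappa(r)=\left(\frac{16}{\pi}\,n^2\|u\|_1^2\log\frac dr\right)^{1/3}.$$
We will prove that (3) achieves this value, and that no other convex loss or symmetric convex regularizer improves on it.

## 4 Main Results

We state the model first and the guarantees afterwards. Limits are taken as $n\to\infty$, and $d$ and $u$ may depend on $n$. The abbreviation w.h.p. means with probability tending to one.

### 4.1 Assumptions

**Assumptions about (1).**

- The loss $\ell:\mathbb R\to(-\infty,\infty]$ is convex.
- The regularizer $\psi:\mathbb R^d\to(-\infty,\infty]$ is convex and *symmetric*, that is, invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$-norms, the elastic net, SLOPE, and the corresponding constraints.

An optimal pair is *nontrivial* if $w\ne0$ and $\lambda\ne0$. If zero is the only minimizer of $\psi$, the first condition implies the second.

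**Assumptions about the data.**

- The examples are i.i.d. with $x_i\sim\mathcal N(0,I_d)$.
- There is a unit vector $u$, with support $S$ of size $s$, such that $y_i$ is a function of $u^\top x_i$ and independent noise. The labels are *noiseless* if $y_i=\operatorname{sign}(u^\top x_i)$.
- For a fixed $\eta>0$,
$$s\log d\ \le\ k_0:=(n\|u\|_1)^{2/3}\ \le\ d^{1-\eta}.\tag{4}$$

If the nonzero entries of $u$ have equal magnitude, the first inequality in (4) reads $n\ge s\log^{3/2}d$. Some lower bound on $d$ is necessary, because a hard-margin SVM on separable data has a dual solution with at most $d$ nonzero entries.

### 4.2 Theoretical Guarantees

#### 4.2.1 Sparse Solutions

**Theorem 1.** *Fix $\epsilon\in(0,1)$, and let $r=r_n\in[s,k_0]$ be an integer. W.h.p., simultaneously for all $\ell$ and $\psi$, every nontrivial optimal pair satisfies:*

*(a) $\|\lambda\|_0\ge(1-\epsilon)\kappa(k_0)$;*

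*(b) if $\|w\|_0\le r$, then $\|\lambda\|_0\ge(1-\epsilon)\kappa(r)$.*

The theorem does not assume that $w$ is accurate. Since it holds simultaneously for all $\ell$ and $\psi$, it also covers any data-dependent tuning. The next theorem gives the matching upper bound.

**Theorem 2.** *Suppose the labels are noiseless. Fix $\epsilon,\delta\in(0,1)$, let $s\le r\le k_0/\log d$, and set $k=(1+\epsilon)\kappa(r)$. For all large $n$, with probability at least $1-\delta$, every optimal pair of (3) is nontrivial and satisfies*
$$\|\lambda\|_0=(1+o(1))k,\qquad \|w\|_0\le Cr\log d,\qquad \left\|\frac{w}{\|w\|_2}-u\right\|_2\le\frac{C\sqrt{kr\log d}}{n}=o(1),$$
*where $C$ depends only on $\epsilon,\delta,\eta$.*

Changing $r$ by a power of $\log d$ changes $\kappa(r)$ by a factor $1+o(1)$. Applying Theorem 2 with $\min\{r/\log^2d,\ k_0/\log d\}$ in place of $r$, and combining it with Theorem 1, gives the trade-off.

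**Corollary 1.** *Suppose the labels are noiseless, and let $r\ge s\log^2d$ be an integer. Let $K(r)$ be the minimum of $\|\lambda\|_0$ over all $\ell$, all $\psi$, and all nontrivial optimal pairs with $\|w\|_0\le r$. Then*
$$\frac{K(r)}{\kappa(\min\{r,k_0\})}\to1\quad\text{in probability}.$$

The premise of Zhang et al. therefore holds in a weak sense: the fraction of support vectors can tend to zero. Their number, however, always exceeds $n^{2/3}$. In this model, the recovery bound quoted in Section 1 is small only when $M\gg\|w\|_0\,n^{2/3}$.

#### 4.2.2 Approximately Sparse Solutions

Following Plan and Vershynin (2013), we measure approximate sparsity by
$$\hat s(\lambda)=\|\lambda\|_1^2/\|\lambda\|_2^2\ \le\ \|\lambda\|_0 .$$
The next theorem includes the two losses that Zhang et al. use to motivate their premise, the squared hinge and the logistic loss.

**Theorem 3.** *For the hinge loss $(1-z)_+$ and the squared hinge loss $(1-z)_+^2$, Theorem 1 holds with $\hat s(\lambda)$ in place of $\|\lambda\|_0$. For the logistic loss $\log(1+e^{-z})$, it holds with $16\log^2(en)\,\hat s(\lambda)$ in place of $\|\lambda\|_0$.*

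By Theorem 2, the bound for the hinge loss is sharp. Unlike Theorem 1, this result does not extend to all convex losses.

**Proposition 1.** *Let $d=n$ and $u=e_1$, with noiseless labels. Take*
$$\ell(z)=\Big(\frac{\log n}{n}-z\Big)_+-\frac{\log^2n}{n}\,z,\qquad\psi(w)=\frac{\log^2n}{2}\big(\|w\|_1+\|w\|_2^2\big).$$
*W.h.p. there is an optimal pair with $\|w\|_0=1$, $\|\lambda\|_0=n$ and $\hat s(\lambda)=O(\log^3n)$.*

## 5 Analysis

This section proves the lower bounds. Theorem 2 and Proposition 1 are proved in the appendix.

**Notations.** Write $a_i=m_iu+g_i$ with $m_i=y_iu^\top x_i$. The $|m_i|$ are i.i.d. half-normal. The $g_i$ are i.i.d. $\mathcal N(0,I-uu^\top)$ and independent of $(m_1,\dots,m_n)$. The rows of $A$ indexed by $\bar S=[d]\setminus S$ have i.i.d. standard Gaussian entries and are independent of the other rows.

For a vector $v$, let $v_J$ agree with $v$ on $J$ and vanish elsewhere. Let $v^\downarrow_1\ge v^\downarrow_2\ge\cdots$ be its sorted absolute values, padded with zeros, and put $\|v\|_{(j)}=\sum_{i\le j}v_i^\downarrow$. The margins of $w$ are $z=A^\top w$, and $\bar z_T$ is their average over $T\subseteq[n]$. For a set $\mathcal V$, let $\operatorname{rad}(\mathcal V)=\sup_{v\in\mathcal V}\|v\|_2$ and $\omega(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\xi^\top v$, where $\xi$ is standard Gaussian. All $o(\cdot)$ terms are independent of $w,\lambda,\ell,\psi$.

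We use the following known facts (Gordon, 1985; Ledoux and Talagrand, 1991; Vershynin, 2018).

- *Concentration.* A $\beta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\beta t$ with probability at most $e^{-t^2/2}$.
- *Gordon's inequality.* If $G$ is a standard Gaussian matrix and $\mathcal U,\mathcal V$ are compact sets of unit vectors, then $\mathbb E\min_{\lambda\in\mathcal U}\max_{v\in\mathcal V}v^\top G\lambda\ge\omega(\mathcal V)-\omega(\mathcal U)$.
- *Chevet's inequality.* For bounded $\mathcal U,\mathcal V$, we have $\mathbb E\sup_{\lambda\in\mathcal U,v\in\mathcal V}v^\top G\lambda\le C\big(\operatorname{rad}(\mathcal U)\omega(\mathcal V)+\operatorname{rad}(\mathcal V)\omega(\mathcal U)\big)$.
- *Symmetrization and contraction.* Let the $X_i$ be independent, let $\phi_i$ be 1-Lipschitz functions that may depend on $X_i$, and let $\varepsilon_i$ be independent random signs. Then
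$$\mathbb E\sup_{v\in\mathcal V}\sum_i\big(\mathbb E\phi_i(X_i^\top v)-\phi_i(X_i^\top v)\big)\le2\,\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_iX_i^\top v .$$

### 5.1 Proof of Theorem 1

We treat both parts together, putting $r=k_0$ in part (a). Define
$$k=\lceil(1-\epsilon)\kappa(r)\rceil,\qquad L=\sqrt{2\log(d/r)},\qquad R=\lceil r\log^2d\rceil,\qquad\theta=\sqrt{\frac\pi8}\,\frac{k^{3/2}}n .$$
By (4), $k_0^3\le n^2s\le n^2k_0/\log d$, so $k_0\le n/\sqrt{\log d}$. Also $n^{2/3}\le k_0\le d^{1-\eta}$. Consequently $\log n=O(\log d)$ and
$$k\asymp k_0\log^{1/3}d,\qquad k=o(n),\qquad r+sL^2=o(k).\tag{5}$$
The definition of $\kappa$ gives
$$\theta=\big((1-\epsilon)^{3/2}+o(1)\big)L\|u\|_1.\tag{6}$$

The proof bounds $F=w^\top A\lambda/\|\lambda\|_2$ from both sides. Call a nontrivial optimal pair *$k$-localized* if
$$\|\lambda\|_1\le\sqrt k\,\|\lambda\|_2\qquad\text{and}\qquad F\le\sqrt k\,(\bar z_T)_+\ \text{ whenever }|T|\ge k.\tag{7}$$
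The first lemma contains everything we need about $\ell$ and $\psi$.

**Lemma 1.** *Every optimal pair satisfies*
$$z_i<z_{i'}\ \Rightarrow\ \lambda_i\ge\lambda_{i'},\qquad\text{and}\qquad w^\top A\lambda=\sum_j(A\lambda)_j^\downarrow\,w_j^\downarrow.\tag{8}$$
*If the pair is nontrivial and $\|\lambda\|_0\le k$, then $(w,\lambda)$ or $(-w,-\lambda)$ is $k$-localized. The latter is an optimal pair for the loss $\ell(-\,\cdot)$.*

Let $\mu_j=\mathbb E\|\xi\|_{(j)}$ for $\xi\sim\mathcal N(0,I_d)$. The sequence $\mu_0=0,\mu_1,\dots,\mu_d$ is concave, and $\mu_j\ge j\sqrt{2/\pi}$. Since $d/R\to\infty$, the standard asymptotics of Gaussian order statistics give
$$\mu_R/R=(1+o(1))\sqrt{2\log(d/R)}=(1+o(1))L .$$
Put $W_j=j\mu_R/R$ for $j\le R$ and $W_j=\mu_j$ for $j\ge R$. This sequence is increasing and concave. Define
$$N(w)=\sum_{j=1}^d(W_j-W_{j-1})w_j^\downarrow=\sum_{j=1}^dW_j(w_j^\downarrow-w_{j+1}^\downarrow),\qquad H(w)=N(w_{\bar S}).$$

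The irrelevant features force $F$ to be large.

**Lemma 2.** *W.h.p., every $k$-localized pair (with $\|w\|_0\le r$ in part (b)) satisfies*
$$F\ge(1-o(1))\big(L\|w_S\|_1+H(w)\big).$$

The same function $H$ bounds a single Gaussian vector from above.

**Lemma 3.** *Let $\xi\sim\mathcal N(0,I_d)$. W.h.p., for all $v\in\mathbb R^d$,*
$$\xi^\top v\le(1+o(1))H(v)+o(\sqrt k)\|v\|_2 .$$

From Lemma 3 we will deduce that every $w$ has many examples of small margin.

**Lemma 4.** *There is an absolute constant $C$ such that w.h.p. the following holds. For every $w=bu+v$ with $v\perp u$, there are sets $T_1,T_2$ of size at least $k$ with*
$$\sqrt k\,\bar z_{T_1}\le(1+o(1))\big(\theta|b|+H(w)\big)+o(\sqrt k)\|v\|_2,\tag{9}$$
$$\sqrt k\,\bar z_{T_2}\le C\theta|b|+\tfrac14H(w)-\tfrac14\sqrt k\,\|v\|_2.\tag{10}$$

Suppose the events of Lemmas 2 and 4 hold and that a $k$-localized pair exists, with $\|w\|_0\le r$ in part (b). Lemma 2 gives $F>0$, so the positive part in (7) can be dropped. It also gives $F\ge H(w)/2$. Comparing with (10), we obtain
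$$H(w)+\sqrt k\,\|v\|_2\le4C\theta|b|.\tag{11}$$
In particular $b\ne0$, because $w\neq0$.

Next compare Lemma 2 with (9). The terms $H(w)$ cancel to leading order, and (11) controls the remainders. Hence
$$L\|w_S\|_1\le(1+o(1))\theta|b| .$$
On the other hand, (5) and (11) give
$$L\|w_S\|_1\ge L|b|\|u\|_1-L\sqrt s\,\|v\|_2\ge L|b|\|u\|_1-o(\theta|b|).$$
Thus $L\|u\|_1\le(1+o(1))\theta$, contradicting (6). So w.h.p. no such $k$-localized pair exists, and Lemma 1 completes the proof. ∎

### 5.2 Proof of Lemma 1

The implication in (8) is the monotonicity of $\partial\ell$. For a signed permutation matrix $\Pi$, condition (2) gives
$$0=\psi(\Pi w)-\psi(w)\ge(\Pi w-w)^\top A\lambda .$$
So $w^\top A\lambda=\max_\Pi(\Pi w)^\top A\lambda$, which is the identity in (8).

Now suppose $\|\lambda\|_0\le k$. The first condition in (7) follows from the Cauchy–Schwarz inequality. By (8), there cannot be both an index with $\lambda_i,z_i<0$ and an index with $\lambda_i,z_i>0$. Negating the pair exchanges these two types, so we may assume that the first type is absent. Then $\lambda^\top z\le\lambda_+^\top z$, where $\lambda_+$ is the entrywise positive part.

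Order the examples so that $z$ is nondecreasing and $\lambda$ is nonincreasing. The support of $\lambda_+$ lies in the first $k$ positions. For $|T|\ge k$, Chebyshev's sum inequality gives
$$\lambda_+^\top z\le\|\lambda_+\|_1\cdot\frac1k\sum_{i\le k}z_i\le\|\lambda_+\|_1\,\bar z_T\le\sqrt k\,\|\lambda\|_2(\bar z_T)_+ .\qquad∎$$

### 5.3 Proof of Lemma 2

Let $G$ be a $d'\times n$ standard Gaussian matrix with $d'\le d$, and let $\mathcal U$ be a fixed compact set of unit vectors. For $j\le d'$, the norm $\|\cdot\|_{(j)}$ is the largest inner product with a sign vector having exactly $j$ nonzero entries. For $j>d'$ it equals $\|\cdot\|_{(d')}$. Its Gaussian mean in dimension $d'$ is at least $(d'/d)\mu_j$, as one sees by keeping a random set of $d'$ out of $d$ coordinates. Gordon's inequality and concentration show that, with probability at least $1-de^{-t^2/2}$,
$$\min_{\lambda\in\mathcal U}\|G\lambda\|_{(j)}\ge\frac{d'}d\mu_j-\sqrt j\,\big(\omega(\mathcal U)+t\big)\quad\text{for all }j\in[d].\tag{12}$$

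**Part (a).** Let $G$ consist of the rows of $A$ outside $S$. Take $\mathcal U=\{\lambda:\|\lambda\|_2=1,\ \|\lambda\|_1\le\sqrt k\}$ and $t=2\sqrt{\log d}$. Then $\omega(\mathcal U)\le\sqrt{2k\log(2n)}$, so
$$(\omega(\mathcal U)+t)^2=O(k_0\log^{4/3}d)=o(R).$$

**Part (b).** Fix $J\subseteq[d]$ with $|J|=r$. We count the permutations that sort $A^\top w$ for some nonzero $w$ supported in $J$.

A family of $h$ linear forms on $\mathbb R^r$ has at most $\sum_{i\le r}2^i\binom hi\le(2h+1)^r$ sign patterns, zeros included. Taking $h=\binom n2$ shows that the margins have at most $n^{2r}$ weak orderings.

To handle ties, note that $A$ has a density. Almost surely, any $r$ differences $(a_i-a_{i'})_J$ whose index pairs form a forest are linearly independent. Since $w\ne0$, the sizes $n_1,n_2,\dots$ of the groups of tied margins must satisfy $\sum_l(n_l-1)<r$. Each weak ordering therefore has at most $\prod_ln_l!\le n^r$ refinements.

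By (8), $\lambda$ lies in a union of at most $n^{3r}$ permuted copies of the cone $\{\lambda_1\ge\dots\ge\lambda_n\}$. This union depends only on the rows of $A$ in $J$. Let $\mathcal U$ be its intersection with the unit sphere.

The projection of a standard Gaussian vector onto one such cone has expected squared norm $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). Together with concentration, this gives
$$\omega(\mathcal U)\le\sqrt{1+\log n}+O\big(\sqrt{r\log n}\big).$$
Condition on the rows in $J\cup S$, and apply (12) to the remaining rows with $t=\sqrt{2(r+2)\log d}$. A union bound over $J$ leaves failure probability at most $1/d$. Again $(\omega(\mathcal U)+t)^2=O(r\log d)=o(R)$.

**Both parts.** We have $d'/d\to1$ and $\mu_j\ge j\sqrt{2/\pi}$. Thus (12) gives
$$\|A\lambda\|_{(j)}\ge(1-o(1))W_j\|\lambda\|_2$$
uniformly for $j\ge R$. The bound extends to $j<R$ because $\|\cdot\|_{(j)}\ge(j/R)\|\cdot\|_{(R)}$. Summation by parts in (8) yields $F\ge(1-o(1))N(w)$.

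It remains to split $N(w)$. Its weights are nonincreasing, so assigning the first $s$ weights to the coordinates in $S$ can only decrease the sum:
$$N(w)\ge\frac{\mu_R}R\|w_S\|_1+\sum_{j=1}^{d-s}(W_{j+s}-W_s)\big((w_{\bar S})_j^\downarrow-(w_{\bar S})_{j+1}^\downarrow\big).$$
If $j+s\le R$, then $W_{j+s}-W_s=W_j$. Otherwise $W_{j+s}-W_s\ge W_j-W_s\ge\big(1-\frac s{R-s}\big)W_j$. Since $s=o(R)$, the lemma follows. ∎

### 5.4 Proof of Lemma 3

Let $\xi'$ be $\xi_{\bar S}$ with each entry clipped to $[-L,L]$. The bound $\Pr(|\xi_j|>t)\le e^{-t^2/2}$ implies
$$\mathbb E\|\xi-\xi'\|_2^2\le s+2de^{-L^2/2}=s+2r.\tag{13}$$
By (5) and Markov's inequality, $\|\xi-\xi'\|_2=o(\sqrt k)$ w.h.p.

For $j\le R$, we have $\|\xi'\|_{(j)}\le jL=(1+o(1))W_j$. By concentration, w.h.p. all $j>R$ satisfy
$$\|\xi'\|_{(j)}\le\|\xi\|_{(j)}\le\mu_j+2\sqrt{j\log d}=(1+o(1))W_j .$$
Rearrangement and summation by parts now give $\xi'^\top v\le(1+o(1))H(v)$ for all $v$. ∎

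### 5.5 Proof of Lemma 4

Relabel the examples so that $|m_1|\le\dots\le|m_n|$. This does not change the law of the $g_i$. For fixed $t>0$, the number of examples with $|m_i|\le t\sqrt{\pi/2}\,k/n$ is binomial with mean $(1+o(1))tk$. Hence w.h.p.
$$|m_{\lceil tk\rceil}|=(t+o(1))\sqrt{\pi/2}\,k/n .$$
By monotonicity and a Riemann sum, $\sum_{i\le k}|m_i|=(1+o(1))\sqrt k\,\theta$ w.h.p. Note also that $H(w)=H(v)$.

**Constructing $T_1$.** Take $T_1=[k]$. The vector $k^{-1/2}\sum_{i\le k}g_i$ is the projection of a standard Gaussian vector onto $u^\perp$. Lemma 3 therefore gives (9).

**Constructing $T_2$.** Let $p=400k$. From each pair $\{2i-1,2i\}$ with $i\le p$, put into $T_2$ the index $l$ with the smaller value of $g_l^\top v$. W.h.p. the terms $bm_l$ contribute at most $\sqrt k\,|m_{2p}||b|\le C\theta|b|$ to $\sqrt k\,\bar z_{T_2}$.

Set $g_i^\pm=(g_{2i-1}\pm g_{2i})/\sqrt2$. The remaining part of $\bar z_{T_2}$ is
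$$Y(v)=\frac1{p\sqrt2}\sum_{i\le p}\big(v^\top g_i^+-|v^\top g_i^-|\big),\qquad\mathbb EY(v)=-\frac{\|v\|_2}{\sqrt\pi}.$$
Let $\mathcal V=\{v\perp u:H(v)+\sqrt k\|v\|_2\le1\}$. By Lemma 3, $\sup_{v\in\mathcal V}\xi^\top v\le1+o(1)$ w.h.p. This supremum is $k^{-1/2}$-Lipschitz in $\xi$, so $\omega(\mathcal V)\le2$ for large $n$. Symmetrization and contraction give
$$\mathbb E\sup_{v\in\mathcal V}\big(Y(v)-\mathbb EY(v)\big)\le\frac{3\,\omega(\mathcal V)}{\sqrt{2p}}\le\frac{4.3}{\sqrt p}.$$
The last supremum is $(pk)^{-1/2}$-Lipschitz in the Gaussian vectors, so w.h.p. it is at most $5/\sqrt p=1/(4\sqrt k)$. By homogeneity, every $v\perp u$ then satisfies
$$\sqrt k\,Y(v)\le-\frac{\sqrt k\,\|v\|_2}{\sqrt\pi}+\frac14\big(H(v)+\sqrt k\,\|v\|_2\big).$$
Since $1/\sqrt\pi>1/2$, this proves (10). ∎

### 5.6 Proof of Theorem 3

Section 5.1 excludes $k$-localized pairs, so it suffices to verify (7). For all three losses $\lambda\ge0$, and (8) gives $\lambda^\top z\ge0$. Put $\Lambda=\|\lambda\|_1$ and fix $T$ with $|T|\ge k$.

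**Hinge and squared hinge losses.** Suppose $\hat s(\lambda)\le k$, and set $\lambda'=(\Lambda/|T|)\mathbf 1_T$.

For the hinge loss, $\lambda$ maximizes the inner product with $\mathbf 1-z$ over $[0,1]^n$. Since $\|\lambda\|_2^2\le\Lambda$, we have $\Lambda\le\hat s(\lambda)\le|T|$. So $\lambda'$ lies in this cube.

For the squared hinge loss, $\lambda=2(\mathbf 1-z)_+$ maximizes the same inner product over nonnegative vectors of Euclidean norm at most $\|\lambda\|_2$. This set contains $\lambda'$, because $\|\lambda'\|_2=\Lambda/\sqrt{|T|}\le\|\lambda\|_2$.

In both cases, comparison with $\lambda'$ gives $\lambda^\top z\le\Lambda\bar z_T$, which implies (7).

**Logistic loss.** Let $Q=4\log(en)$ and suppose $Q^2\hat s(\lambda)\le k$. Here $\lambda_i=1/(1+e^{z_i})$, and $\ell(z_i)+\lambda_iz_i$ equals the binary entropy of $\lambda_i$, which is at most $\lambda_i\log(e/\lambda_i)$. By Jensen's inequality,
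$$\sum_i\ell(z_i)+\lambda^\top z\le\Lambda D,\qquad D=\log(en/\Lambda).$$
Both terms on the left are nonnegative. As before $\Lambda\le\hat s(\lambda)$, and $x\log(en/x)$ increases on $(0,n]$. Hence $\Lambda D\le\hat s(\lambda)\log(en)\le k/4$.

Convexity now gives $\ell(\bar z_T)\le\Lambda D/k\le1/4<\ell(1)$, so $\bar z_T>1$. It follows that
$$e^{-\bar z_T}\le2\ell(\bar z_T)\le\Lambda D=en\,De^{-D}\le en\,e^{-D/2}.$$
Thus $D\le2\bar z_T+2\log(en)\le Q\bar z_T$, and
$$\lambda^\top z\le Q\Lambda\bar z_T\le\sqrt k\,\|\lambda\|_2\,\bar z_T .\qquad∎$$

## 6 Conclusion and Future Work

For noiseless Gaussian data, we have determined to leading order the fewest support vectors compatible with a given number of features, over all convex losses and symmetric convex regularizers. The answer is of order $(n^2\|u\|_1^2\log d)^{1/3}$, and the $\ell_1$-SVM attains it.

Three questions remain open. The first is whether symmetry can be replaced by the weaker requirement that $\psi$ be chosen without knowledge of $S$. The second is how the bound changes for non-Gaussian features. The third is how sparse a pair can be if it satisfies (2) only approximately, a relaxation that Zhang et al. also consider.

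## Appendix A. Proof of Theorem 2

The proof uses finitely many events, each of which holds w.h.p. or follows from Markov's inequality. The constants $C,C_1,C_2$ depend on $\epsilon,\delta,\eta$ and are chosen so that the total failure probability is at most $\delta$. The lemmas below are asserted on the intersection of these events.

Now $k=(1+\epsilon)\kappa(r)$ and $m_i\ge0$. Put $L=\sqrt{2\log(d/r)}$ and $q=r\log d$. As in (5), $q=o(k)$ and $k=o(n)$. Moreover,
$$\gamma=(1+\epsilon)^{3/2}L\sqrt k\asymp\sqrt{k\log d}.$$
Define $\tau>0$ by $n\,\mathbb E[m_1\mathbf 1\{m_1\le\tau\}]=\gamma\|u\|_1$. The left side equals $n\sqrt{2/\pi}\,(1-e^{-\tau^2/2})$, so $\tau=(1+o(1))\sqrt{\pi/2}\,k/n$.

We compare each optimal pair with the reference pair
$$w^0=u/\tau,\qquad\lambda^0=\mathbf 1_T,\qquad T=\{i:m_i\le\tau\}.$$
W.h.p. $|T|=(1+o(1))k$. Write $w=(1+t)w^0+v$ with $v\perp u$. The reference margins are $z_i^0=m_i/\tau$, and $z_i=z_i^0+\Delta_i$ with $\Delta_i=tz_i^0+g_i^\top v$. Define
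$$\mathcal K=\{(t,v):v\perp u,\ t^2+\|v\|_2^2\le1,\ \|v\|_1\le C_1\sqrt r\},\qquad\rho_0=C_2\sqrt{q/k}=o(1).$$

**Lemma 5.** *Every minimizer of (3) has $(t,v)\in\rho_0\mathcal K$.*

**Lemma 6.** *Every optimal pair has $\|\lambda-\lambda^0\|_0\le C\sqrt{kq}$.*

**Lemma 7.** *Every optimal pair has $\|w\|_0\le Cq$.*

By Lemma 5, $w\ne0$ and its angle with $u$ is at most $\tau\|v\|_2/(1+t)=O(\sqrt{kq}/n)$. Lemma 6 gives $\|\lambda\|_0=|T|+o(k)$. Together with Lemma 7, this proves the theorem. ∎

### A.1 Proof of Lemma 5

Let $P$ be the objective in (3), and put $\rho=(t^2+\|v\|_2^2)^{1/2}$. With $\sigma_i=\operatorname{sign}(1-z_i^0)$, a direct calculation gives
$$P(w)-P(w^0)=\sum_iD_i-(w-w^0)^\top A\lambda^0+\gamma\big(\|w\|_1-\|w^0\|_1\big),$$
where $D_i=(\sigma_i\Delta_i-|1-z_i^0|)_+$.

**Bounding the linear and penalty terms.** Let $\bar g=|T|^{-1/2}\sum_{i\in T}g_i$, which has law $\mathcal N(0,I-uu^\top)$. Then
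$$(w-w^0)^\top A\lambda^0=\frac t\tau\sum_{i\in T}m_i+\sqrt{|T|}\,\bar g^\top v,$$
$$\|w\|_1-\|w^0\|_1\ge\frac t\tau\|u\|_1-\sqrt s\,\|v\|_2+\|v_{\bar S}\|_1 .$$
The sum $\sum_{i\in T}m_i$ has mean $\gamma\|u\|_1$ and variance $O(\tau^2k)$, so it lies within $C\tau\sqrt k$ of its mean. Clipping as in (13) gives $\bar g^\top v\le L\|v_{\bar S}\|_1+C\sqrt r\,\|v\|_2$ for all $v$. Finally, with $\epsilon'=\epsilon/(1+\epsilon)$,
$$L\sqrt{|T|}\le(1-\epsilon')\gamma.\tag{14}$$
Consequently, $P(w)\le P(w^0)$ implies
$$\sum_iD_i+\epsilon'\gamma\|v_{\bar S}\|_1\le C\sqrt{kq}\,\rho.\tag{15}$$
Since $D_i\ge0$ and $\|v_S\|_1\le\sqrt s\,\rho$, it also implies $(t,v)\in\rho\mathcal K$ for a suitable $C_1$.

**Bounding $\sum_iD_i$ from below.** Condition on the set $T'=\{i:z_i^0\le2\}$, whose size is $(2+o(1))k$. For $i\in T'$, the $z_i^0$ are i.i.d. with density at least $1/4$ on $[0,2]$.

Fix $(t,v)$ with $\rho\le1$, and consider the event
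$$\sigma_it\ge0,\qquad|1-z_i^0|\le\rho/4,\qquad\sigma_ig_i^\top v\ge\|v\|_2 .$$
It has probability at least $c\rho$ for an absolute constant $c>0$. On this event $\sigma_i\Delta_i\ge\frac34|t|+\|v\|_2\ge\frac34\rho$, so $D_i\ge\rho/2$. Hence $\mathbb ED_i\ge c\rho^2/2$.

Each $D_i$ is a 1-Lipschitz function of $\Delta_i$. By symmetrization and contraction,
$$\mathbb E\sup_{\rho_0\mathcal K}\sum_{i\in T'}(\mathbb ED_i-D_i)\le2\rho_0\,\mathbb E\Big[\Big|\sum_{i\in T'}\varepsilon_iz_i^0\Big|+C_1\sqrt r\,\Big\|\sum_{i\in T'}\varepsilon_ig_i\Big\|_\infty\Big]\le C\rho_0\sqrt{kq}.$$
Markov's inequality bounds the supremum itself by $C\rho_0\sqrt{kq}$, with $C$ independent of $C_2$.

Suppose a minimizer has $\rho>\rho_0$. By convexity, some point on its segment to $w^0$ has $\rho=\rho_0$ and objective at most $P(w^0)$. This point lies in $\rho_0\mathcal K$ and satisfies (15). Therefore $ck\rho_0^2/2\le C\rho_0\sqrt{kq}$, which is false when $C_2$ is large enough. ∎

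### A.2 Proof of Lemma 6

Let $f_i=|1-z_i^0|$, whose density is at most $2\tau$. If $|\Delta_i|<f_i$, then $z_i$ and $z_i^0$ lie strictly on the same side of $1$, and $\lambda_i=\lambda_i^0$.

The expected number of indices with $f_i\le4\rho_0$ is $O(\rho_0k)$. For every other index, $|t|z_i^0\le\rho_0(1+f_i)\le f_i/2$. For such an index, $\lambda_i\ne\lambda_i^0$ forces $|g_i^\top v|\ge f_i/2$. Hence
$$\|\lambda-\lambda^0\|_0\le C\rho_0k+4V^2,\qquad V=\sup_{(t,v)\in\rho_0\mathcal K}\Big(\sum_{i:f_i>4\rho_0}\frac{(g_i^\top v)^2}{f_i^2}\Big)^{1/2}.$$

Condition on the $m_i$ and apply Chevet's inequality. The vectors $v$ form a set of radius at most $\rho_0$ and width $O(\rho_0\sqrt q)$. The other set is an ellipsoid with semi-axes $1/f_i\le1/(4\rho_0)$. Also
$$\mathbb E\sum_{i:f_i>4\rho_0}f_i^{-2}\le2n\tau\int_{4\rho_0}^\infty f^{-2}\,df=O(k/\rho_0).$$
It follows that $\mathbb EV\le C(\sqrt q+\sqrt{\rho_0k})$. By Markov's inequality, $\|\lambda-\lambda^0\|_0\le C(q+\rho_0k)\le C\sqrt{kq}$. ∎

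### A.3 Proof of Lemma 7

If $w_j\ne0$, then $|(A\lambda)_j|=\gamma$. For $j\notin S$ we have $(A\lambda^0)_j=\sqrt{|T|}\,\bar g_j$. The expected number of such $j$ with $|\bar g_j|>L$ is at most $r$, so there are at most $Cr$ of them.

Let $J$ consist of the remaining indices $j\notin S$ with $w_j\ne0$. By (14),
$$|(A(\lambda-\lambda^0))_j|\ge\epsilon'\gamma\quad\text{for all }j\in J .$$
By Chevet's inequality, concentration and a union bound, w.h.p. every $p_1\times p_2$ submatrix of $A$ with rows outside $S$ has squared operator norm at most $C(p_1+p_2)\log d$. The vector $\lambda-\lambda^0$ has entries in $[-1,1]$, and at most $\nu=C\sqrt{kq}$ of them are nonzero. Thus
$$|J|\,\epsilon'^2\gamma^2\le C(|J|+\nu)\,\nu\log d .$$
Since $\gamma^2\asymp k\log d$ and $\nu=o(k)$, we get $|J|\le C\nu^2/k\le Cq$. Therefore $\|w\|_0\le s+Cr+Cq=O(q)$. ∎

## Appendix B. Proof of Proposition 1

First solve the problem restricted to $w=be_1$, and take a dual solution $\lambda$ that depends only on the first row of $A$. It has the form $\lambda_i=n^{-1}\log^2n+\lambda_i'$ with $\lambda'_i\in[0,1]$. Here $\lambda_i'=1$ if $bm_i<n^{-1}\log n$, and $\lambda_i'=0$ if $bm_i>n^{-1}\log n$. Stationarity reads
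$$\sum_i\lambda_im_i\in\big(\tfrac12\partial|b|+b\big)\log^2n .$$

The following statements hold w.h.p. The constant part of $\lambda$ contributes $(\sqrt{2/\pi}+o(1))\log^2n$ to the left side, so $b\ge1/4$. Hence $\lambda'$ is supported on the $O(\log n)$ examples with $m_i\le4n^{-1}\log n$. Its contribution to the left side is $o(1)$, so $b\le1/2$. Consequently $\Theta(\log n)$ entries of $\lambda'$ equal one, which gives
$$\|\lambda\|_1=O(\log^2n),\qquad\|\lambda\|_2^2=\Theta(\log n).$$

The other rows of $A$ are independent of $\lambda$, so
$$\max_{j>1}|(A\lambda)_j|=O\big(\|\lambda\|_2\sqrt{\log n}\big)=O(\log n)<\tfrac12\log^2n .$$
Thus $(be_1,\lambda)$ satisfies (2) for the full problem. All entries of $\lambda$ are positive, and $\hat s(\lambda)=O(\log^3n)$. ∎
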